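# Integer TDI Formulations of Polyhedra with Few Facets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Giles and Pulleyblank showed that every integer polyhedron is defined by a totally dual integral (TDI) system with integer coefficients. We show that for an integer polytope with $m$ facets such a system may need $2^{\Omega(m)}$ inequalities, even if additional variables, equations, and integer coefficients of any size are allowed. With additional variables, $2^m$ inequalities always suffice. The lower bound also holds for an unbounded polyhedron with 0-1 vertices, defined by $O(m)$ constraints that become TDI when multiplied by $\frac12$.

## 1. INTRODUCTION

A rational system $Ax\le b$ is *totally dual integral* (TDI) if the dual of $\max\{cx: Ax\le b\}$ has an integer optimal solution whenever $c$ is integer and the maximum is finite. An equation is treated as a pair of inequalities. A rational polyhedron is *integer* if each of its nonempty faces contains an integer point. Edmonds and Giles [4] proved the "if" part of the following theorem, and Giles and Pulleyblank [6] proved the "only if" part.

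**THEOREM 1.1.** *A rational polyhedron is integer if and only if it is defined by a TDI system with integer coefficients and integer right-hand sides.*

Giles and Pulleyblank also showed that every rational system becomes TDI when multiplied by a suitable $\alpha>0$. Scaling adds no inequalities but may make the data fractional. Their proof of Theorem 1.1 keeps the data integer but adds inequalities, and they asked how a smallest TDI system with integer right-hand sides compares with a smallest defining system. In the original variables, even an integer triangle can need arbitrarily many inequalities with integer coefficients. Additional variables remove this obstacle, since the triangle is an image of the standard simplex. We determine how much they can help in general.

An *integer formulation* of a polyhedron $P$ consists of a system $Az\le b,\ A'z=b'$ with integer data and an affine map $\pi$, with integer coefficients, that carries the solution set onto $P$. Its *size* is the number of inequalities; variables and equations are not counted. Let $\tau(P)$ be the least size of an integer formulation whose system is TDI.

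In Sec. 3 we show that the maximum of $\tau(P)$ over integer polytopes with at most $m$ facets is $2^{\Theta(m)}$. We also construct unbounded polyhedra $P_n$ with 0-1 vertices, given by $O(n)$ constraints with coefficients in $\{0,\pm1,\pm2\}$, for which $\alpha=\frac12$ works and
$$\tau(P_n)=2^{\Omega(n)},\qquad \tau(2P_n)=O(n).$$
Even approximate dual integrality is expensive. Suppose an integer formulation of $P_n$ has polynomial size and an integer point above each vertex. Then for some integer objective, every integer dual solution misses the optimum by $\Omega((n/\log n)^{1/4})$.

Exponential lower bounds for arbitrary extended formulations are due to Fiorini et al. [5], Rothvoss [14], Göös, Jain and Watson [7], and, with exponent linear in the dimension, Pelleriti and Pokutta [12]. These also bound $\tau$, but a bound of that kind can never exceed the number of facets. We use an integer version of the factorization argument of Yannakakis [16]. The closest earlier result on factorizations that we know is Watson's exponential separation of nonnegative rank from binary rank for *partial* 0-1 matrices [15]. Integer objectives and integer vertices produce a matrix with an integer in every position, so we need a separation for such a matrix. It is proved in Sec. 2.

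## 2. INTEGER FACTORIZATIONS

An *integer factorization of size* $N$ of a matrix $M$ is an expression $M(x,y)=\sum_{i=1}^N a_i(x)b_i(y)$ in which all $a_i(x)$ and $b_i(y)$ are nonnegative integers.

There is a constant $\eta>0$ such that for every large even $n$ some simple cubic graph $G=(V,E)$ on $n$ nodes satisfies
$$|\delta(S)|\ge\eta\min(|S|,\,n-|S|)\qquad\text{for all }S\subseteq V,$$
where $\delta(S)$ is the set of edges leaving $S$; see [2]. Fix such a graph. For $J\subseteq E$, let $\partial J$ be the set of nodes of odd degree in $J$. This set has even size. For $x,y\in\mathbb Z_4^E$ put
$$J(x,y)=\{e: x_e-y_e\in\{2,3\}\},\qquad M(x,y)=\tfrac12|\partial J(x,y)|.$$
Thus $M$ is a nonnegative integer matrix. The matrix $2M$ has an integer factorization of size $64n$, with one term for each node $v$ and each value of $y$ on the three edges at $v$.

**THEOREM 2.1.** *There is a constant $\kappa>0$ such that, for every integer $g\ge0$, every integer factorization of the matrix $M(x,y)+g$ has size at least*
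$$n^{-3}\exp\bigl(\kappa n/(g+1)^4\bigr).$$

The matrix $2M$ counts violated Tseitin constraints composed with the gadget of Göös and Pitassi [8]. The version with odd total charge was studied in [7], where the exponent obtained is $n/\log n$. We use integrality through the closure of counting functions under binomial coefficients. This device is familiar from counting complexity [9, 10], where closure under halving is known to fail relative to an oracle. The comparison of three distributions in Lemma 2.4 follows Rothvoss [14], and the entropy argument descends from [13, 1]. Lemma 2.3 replaces the disjoint paths of [7, 8] and avoids their logarithmic loss.

We first need some notation. Sets are added by symmetric difference, and $2J$ denotes the vector in $\mathbb Z_4^E$ equal to $2$ on $J$ and $0$ elsewhere. Call a function $F$ on $\mathbb Z_4^E$ *periodic* if $F(d+2J)=F(d)$ whenever $\partial J=\emptyset$. Since $G$ is connected, every even set $Z\subseteq V$ equals $\partial J$ for some $J$, and for periodic $F$ we may write $F(d+Z)$ for $F(d+2J)$. Adding $2J$ to $x$ or to $y$ adds $J$ to $J(x,y)$. Hence $M$ is periodic in each argument.

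A *rectangle* is a matrix $R(x,y)=\varphi(x)\psi(y)$ with $\varphi,\psi$ nonnegative and periodic and $R\le1$. For even $Z\subseteq V$, let $f(Z)$ be the mean of $R$ over the pairs with $J(x,y)=J$, where $\partial J=Z$. By periodicity this does not depend on the choice of $J$. Let $\mu_t(R)$ be the mean of $f(Z)$ over $|Z|=t$. Equivalently, it is the mean of $R$ over the pairs with $M(x,y)=t/2$.

For $\sigma\subseteq E$ and $r\in\{0,1\}^E$, let $r^\sigma$ agree with $r$ on $\sigma$ and vanish elsewhere. Define
$$\varphi_\sigma(d)=\mathbb E_r\,\varphi(d+r^\sigma),\qquad \psi_\sigma(d)=\mathbb E_r\,\psi(d-r^{E\setminus\sigma}),\qquad \Phi_Z(d)=\varphi_\sigma(d)\,\psi_\sigma(d+Z).$$
We suppress the dependence of $\Phi_Z$ on $\sigma$. In expectations, $\sigma$, $r$ and $d\in\mathbb Z_4^E$ are uniform and independent. For fixed $\sigma$ and $J$, the map
$$(d,r)\longmapsto(x,y)=(d+r^\sigma,\ d+2J-r^{E\setminus\sigma})\tag{1}$$
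is a bijection onto the pairs with $J(x,y)=J$. Hence $\mathbb E_d\Phi_Z(d)=f(Z)$ for every $\sigma$.

**LEMMA 2.2.** *If $f(Z)>0$, then*
$$\sum_{e\in E}\mathbb E_{\sigma,d}\Bigl(\sqrt{\Phi_Z(d)}-\sqrt{\Phi_Z(d+2\{e\})}\Bigr)^2\le128\,f(Z)\ln\frac1{f(Z)}.$$

*Proof.* For a nonnegative random variable $F$, put $\operatorname{Ent}F=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. The inequality $\ln t\ge2(1-t^{-1/2})$ gives $\operatorname{Ent}F\ge\mathbb E(\sqrt F-\sqrt{\mathbb EF})^2$. So if $F$ takes the values $u,v$ with probability $\frac12$ each, then
$$\operatorname{Ent}F\ge\tfrac14(\sqrt u-\sqrt v)^2.\tag{2}$$

Fix $J$ with $\partial J=Z$, and regard $R$ as a function of $(d,r)$ through (1). Let $I_e(\sigma,d)$ be $\operatorname{Ent}$ of the function $r_e\mapsto\mathbb E[R\mid d,r_e]$. Subadditivity of Shannon entropy, applied to the distribution on $r$ proportional to $R$, gives $\sum_eI_e(\sigma,d)\le\operatorname{Ent}_rR$. By convexity of $t\ln t$, and since $R\le1$,
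$$\sum_e\mathbb E_d\,I_e(\sigma,d)\le\operatorname{Ent}_{d,r}R\le f(Z)\ln\frac1{f(Z)}.\tag{3}$$

Now fix $e$, and fix $\sigma$ and $d$ outside $e$. There are eight possible values of $(x_e,y_e)$. They form a cycle of length eight when two values are joined if they share a coordinate. For each value, let $\rho$ be the mean of $R$ over the bits of $r$ outside $e$.

There are also eight ways to choose $d_e$ and to decide whether $e\in\sigma$. They correspond bijectively to the edges of this cycle, and $r_e$ selects an end of the chosen edge. Thus $\Phi_Z(d)$ is the mean of $\rho$ at the two ends, and in particular lies between $\min\rho$ and $\max\rho$. Any two nodes of the cycle are joined by a path of at most four edges. So for each of the eight choices,
$$\Bigl(\sqrt{\Phi_Z(d)}-\sqrt{\Phi_Z(d+2\{e\})}\Bigr)^2\le4\sum_{st}\bigl(\sqrt{\rho(s)}-\sqrt{\rho(t)}\bigr)^2,$$
where the sum is over the edges of the cycle. By (2), the right side is at most $128$ times the mean of $I_e$ over the eight choices. Average over what was fixed, sum over $e$, and apply (3). ∎

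**LEMMA 2.3.** *Let $F$ be a real periodic function. Let $\gamma$ be a random even subset of $V$, independent of $d$, that contains each node with probability at most $p$. Then*
$$\mathbb E_{\gamma,d}\bigl(F(d)-F(d+\gamma)\bigr)^2\le\frac p\eta\sum_{e\in E}\mathbb E_d\bigl(F(d)-F(d+2\{e\})\bigr)^2.$$

*Proof.* Expand $F$ in the characters of $\mathbb Z_4^E$. If $\hat F(\chi)\ne0$, then $J\mapsto\chi(2J)$ is trivial on the cycle space of $G$. Hence for some $S\subseteq V$,
$$\chi(2J)=(-1)^{|J\cap\delta(S)|}=(-1)^{|\partial J\cap S|},$$
and we may take $|S|\le n/2$. By Parseval's identity, $|\hat F(\chi)|^2$ has coefficient $4\Pr(|\gamma\cap S|\text{ is odd})\le4p|S|$ on the left side. On the right side it has coefficient $4p|\delta(S)|/\eta\ge4p|S|$. ∎

**LEMMA 2.4.** *Let $\varepsilon=\eta/2048$, and let $h,k$ be even with $2\le h<k\le n$. If $R$ is a rectangle with $\mu_{h-2}(R)=0$, then*
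$$\mu_h(R)\le\frac{2k}{\binom kh}\,\mu_k(R)+\exp(-\varepsilon n/k^3).$$

*Proof.* Let $H,W\subseteq V$ be disjoint, with $|H|=h$ and $|W|=k-h$. Let $\Gamma(W)$ consist of the empty set, the two-element subsets of $W$, and the complements in $W$ of all these sets. Then $|\Gamma(W)|\le k^2$. Put
$$\nu_{H,W}(d)=\min\{\Phi_H(d+\gamma):\gamma\in\Gamma(W)\}.$$

We first show that for fixed $H$ and uniformly random $W\subseteq V\setminus H$,
$$f(H)\le2\,\mathbb E_{W,\sigma,d}\,\nu_{H,W}(d)+\exp(-\varepsilon n/k^3).\tag{4}$$
We may assume $f(H)>\exp(-\varepsilon n/k^3)$. Clearly
$$\Bigl(\sqrt{\Phi_H(d)}-\sqrt{\nu_{H,W}(d)}\Bigr)^2\le\sum_{\gamma\in\Gamma(W)}\Bigl(\sqrt{\Phi_H(d)}-\sqrt{\Phi_H(d+\gamma)}\Bigr)^2.$$
For random $W$, a uniform member of $\Gamma(W)$ contains a given node with probability at most $(k-h)/(n-h)\le k/n$. Lemmas 2.3 and 2.2 therefore give
$$\mathbb E\bigl(\sqrt{\Phi_H}-\sqrt{\nu_{H,W}}\bigr)^2\le k^2\cdot\frac k{\eta n}\cdot128f(H)\cdot\frac{\varepsilon n}{k^3}=\frac{f(H)}{16}.$$
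By the triangle inequality in $L^2$, $\mathbb E\,\nu_{H,W}\ge\frac9{16}f(H)$. This proves (4).

Next fix $\sigma$ and a set $K\subseteq V$ of size $k$. Let $\mathcal H(d)$ be the family of $h$-subsets $H$ of $K$ with $\nu_{H,K\setminus H}(d)>0$. We claim that $|\mathcal H(d)|\le k$.

Suppose that $H,H'\in\mathcal H(d)$ and that $H'\setminus H$ contains a two-element set $\gamma$. Then $\gamma\in\Gamma(K\setminus H)$, so $\varphi_\sigma(d+\gamma)>0$. Also $\psi_\sigma(d+H')>0$. Thus
$$\Phi_{H'+\gamma}(d+\gamma)=\varphi_\sigma(d+\gamma)\,\psi_\sigma(d+H')>0.$$
Since $|H'+\gamma|=h-2$, this contradicts $\mu_{h-2}(R)=0$. Hence distinct members of $\mathcal H(d)$ share exactly $h-1$ elements. The Gram matrix of their incidence vectors is the identity plus $h-1$ times the all-ones matrix. These vectors are therefore linearly independent in $\mathbb R^K$, which proves the claim.

For $W=K\setminus H$, rearranging the four factors gives
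$$\Phi_H(d)\,\Phi_H(d+W)=\Phi_K(d)\,\Phi_K(d+W).$$
Hence $\nu_{H,W}(d)\le\frac12\bigl(\Phi_K(d)+\Phi_K(d+W)\bigr)$. Moreover $\nu_{H,W}(d+W)=\nu_{H,W}(d)$. It follows that
$$\mathbb E_d\,\nu_{H,W}(d)\le\mathbb E_d\bigl[\mathbf 1_{H\in\mathcal H(d)}\,\Phi_K(d)\bigr].$$
Summing over $H\subseteq K$ and using the claim, we obtain
$$\sum_{H}\mathbb E_d\,\nu_{H,K\setminus H}(d)\le k\,f(K).\tag{5}$$
A uniform pair $(H,W)$ is obtained by choosing $K$ uniformly and then $H$ uniformly in $K$. Averaging (4) over $H$ and applying (5) proves the lemma. ∎

*Proof of Theorem 2.1.* Put
$$q=2g+2,\qquad h=q+2,\qquad k=32q,\qquad\kappa=\varepsilon/2^{19}.$$
If $k>n$, the asserted bound is less than $1$, so assume $k\le n$. Let $M+g=\sum_{i=1}^Na_ib_i$ be an integer factorization. By using the same factors for equal rows, and likewise for equal columns, we may assume that all $a_i$ and $b_i$ are periodic.

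The number $M(x,y)+g$ counts the triples $(i,s,t)$ with $1\le s\le a_i(x)$ and $1\le t\le b_i(y)$. Put
$$B(x,y)=\binom{M(x,y)+g}{q}.$$
Then $q!\,B(x,y)$ counts sequences of $q$ distinct triples $(i_l,s_l,t_l)$. Classify these sequences by $(i_1,\dots,i_q)$, by the pattern of equalities among the pairs $(i_l,s_l)$, and by the pattern among the pairs $(i_l,t_l)$. The two patterns determine whether the triples are distinct. There are at most $(Nq^2)^q$ classes.

Within a class, the $s_l$ and the $t_l$ are chosen independently. So the size of the class is a nonnegative periodic function of $x$ times a nonnegative periodic function of $y$. Since $B\le n^q$, the matrix $B/n^q$ is a sum of at most $(Nq^2)^q$ rectangles.

Where $2M$ equals $h-2$, $h$ and $k$, the matrix $B$ equals $0$, $1$ and $\binom{k/2+g}q$, respectively. Thus Lemma 2.4 applies to every rectangle in the sum, and we get
$$1\le\frac{2k\binom{k/2+g}{q}}{\binom k{q+2}}+(Nq^2n)^q\exp(-\varepsilon n/k^3).$$
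Now $\binom{k/2+g}q\le(3/5)^q\binom kq$, and
$$\frac{\binom kq}{\binom k{q+2}}=\frac{(q+1)(q+2)}{(k-q)(k-q-1)}\le\frac1{300}.$$
So the first term is at most $\frac{64}{300}\,q\,(3/5)^q<\frac12$. Hence $2Nq^2n\ge\exp(\varepsilon n/(k^3q))$. The theorem follows because $2q^2\le n^2$ and $k^3q=2^{19}(g+1)^4$. ∎

## 3. INTEGER POLYHEDRA AND TDI FORMULATIONS

We begin with the easy upper bound.

**THEOREM 3.1.** *If $P$ is a nonempty integer polyhedron with $m$ facets, then $\tau(P)\le2^m$.*

*Proof.* Choose an integer point $v_i$ in each minimal face of $P$. Choose an integer vector $u_j$ for each extreme ray of the recession cone modulo the lineality space, and integer vectors $l_k$ spanning that space. Then $P$ is the image of
$$\lambda\ge0,\qquad\lambda'\ge0,\qquad\textstyle\sum_i\lambda_i=1$$
under $(\lambda,\lambda',\lambda'')\mapsto\sum\lambda_iv_i+\sum\lambda'_ju_j+\sum\lambda''_kl_k$. This system is totally unimodular, and hence TDI.

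The $v_i$ and $u_j$ correspond to the minimal proper faces of the homogenization of $P$, a cone with at most $m+1$ facets. The sets of facets containing these faces form an antichain. By Sperner's theorem there are at most $2^m$ of them. ∎

Our lower bound uses only two consequences of total dual integrality. Say that an integer formulation of $P$ *lifts vertices* if every vertex of $P$ is the image of an integer solution. Say that it has *dual gap at most* $g$, for an integer $g\ge0$, if the following holds. Whenever $c$ is integer and has a maximum over $P$, the linear program that maximizes $c\pi(z)$ has an integer feasible dual solution whose value is within $g$ of the optimum.

A TDI integer formulation has dual gap $0$. It also lifts vertices, by Theorem 1.1, because the solutions that map to a given vertex form a nonempty face.

**THEOREM 3.2.** *For every large even $n$ there is a system of $O(n)$ equations and inequalities in $O(n)$ variables, with all data in $\{0,\pm1,\pm2\}$, that defines a pointed polyhedron $P_n$ with the following properties.*

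(a) *All vertices of $P_n$ are 0-1 vectors, and the system becomes TDI when multiplied by $\frac12$.*

(b) $\tau(2P_n)=O(n)$.

(c) *Every integer formulation of $P_n$ that lifts vertices and has dual gap at most $g$ has size at least $n^{-3}\exp(\kappa n/(g+1)^4)-1$. In particular, $\tau(P_n)=2^{\Omega(n)}$.*

The proof needs two lemmas. The first connects formulations with Sec. 2.

**LEMMA 3.3.** *Suppose that a polyhedron $P$ has vertices $p_y$ and integer objectives $c_x$, indexed by $x,y\in\mathbb Z_4^E$, such that each $c_x$ has maximum $0$ over $P$ and $c_xp_y=-M(x,y)$. Then $P$ has property* (c).

*Proof.* Let $Az\le b,\ A'z=b'$ and $\pi$ be a formulation as in (c), of size $N$. Choose an integer solution $z_y$ with $\pi(z_y)=p_y$. For the objective $c_x\pi(z)$, choose an integer dual solution $(u_x,u'_x)$, with $u_x\ge0$, whose value
$$g_x=c_x\pi(0)+u_xb+u'_xb'$$
lies in $\{0,\dots,g\}$. Dual feasibility gives $u_x(b-Az)=g_x-c_x\pi(z)$ whenever $A'z=b'$. Hence
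$$M(x,y)+g=u_x(b-Az_y)+(g-g_x)\cdot1.$$
This is an integer factorization of size $N+1$. Apply Theorem 2.1. ∎

It remains to find such vertices in a polyhedron that has few facets and no fractional vertex. We adapt the negative cycle construction of Khachiyan et al. [11]; see also [3].

Number the nodes of $G$ as $1,\dots,n$. A *view* at $v$ is a pair $\omega=(v,s)$ with $s\in\mathbb Z_4^{\delta(v)}$. Views $(u,s)$ and $(v,s')$ *conflict* if $e=uv$ is an edge and $s_e\ne s'_e$. Of two conflicting views, the one at the smaller node is *earlier* and the other is *later*. There are $64n$ views, and each has $144$ conflicts, which we order arbitrarily.

Construct a digraph $D$ as follows.

- Take nodes $r_0,\dots,r_n$ and a *return arc* $r_n\to r_0$.
- For each conflicting pair, take two new nodes $a,b$ and two *inner arcs* $a\to b$ and $b\to a$. These form a *digon*.
- For each view $\omega$ at $v$, take private nodes $t_0,\dots,t_{144}$ and form a path from $r_{v-1}$ to $r_v$, the *track* of $\omega$. Its first arc, the *selector*, is $r_{v-1}\to t_0$, and its last arc is $t_{144}\to r_v$. For the $i$th conflict of $\omega$, it runs $t_{i-1}\to a\to b\to t_i$ if $\omega$ is earlier, and $t_{i-1}\to b\to a\to t_i$ if $\omega$ is later.

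The digraph has $O(n)$ arcs. Define weights $w$ by giving $+1$ to the return arc and to each inner arc $a\to b$, giving $-1$ to each arc $t_{i-1}\to a$, and giving $0$ to all other arcs.

For $y\in\mathbb Z_4^E$, the $n$ views that agree with $y$ have no conflicts among them. Their tracks and the return arc form a simple directed cycle, the *tour* of $y$.

**LEMMA 3.4.** *The simple directed cycles of $D$ with positive weight are exactly the digons and the tours. Each has weight $1$.*

*Proof.* Every track has weight $0$, so tours and digons have weight $1$.

Consider a simple cycle that is not a digon. Each time it passes through the nodes $a,b$ of a conflict, it does one of three things:

- it stays on its track, at weight $0$;
- it switches at $a$ from the earlier track to the later one, at weight $-1$;
- it switches at $b$ from the later track to the earlier one, at weight $0$.

A cycle of positive weight therefore uses the return arc and never switches to a later track.

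Follow such a cycle from $r_0$, and suppose its first switch leaves a track at $v$. It has already visited $r_0,\dots,r_{v-1}$. Since all its switches are to earlier tracks, the next node $r_u$ that it reaches has $1\le u<v$. This contradicts simplicity.

So the cycle consists of the return arc and one whole track at each node of $G$. Tracks of conflicting views intersect, so the chosen views have no conflicts and agree with a single $y$. ∎

*Proof of Theorem 3.2.* Let $C$ be the cone of circulations in $D$, defined by $\xi\ge0$ and flow conservation. Its extreme rays are generated by the simple directed cycles. Write $\xi_\omega$ for the flow on the selector of $\omega$. Define a 0-1 matrix $L$, with rows indexed by $E\times\mathbb Z_4$, by
$$(L\xi)_{e,j}=\sum\bigl(\xi_{(v,s)}:\ v\text{ is an end of }e,\ s_e=j\bigr).$$
Let $P_n$ be the set of all $(\xi,\zeta)$ with
$$\xi\in C,\qquad w\xi=1,\qquad2\zeta-L\xi=0.\tag{6}$$

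(a) The vertices of $P_n$ correspond to the extreme rays of $C$ of positive weight. By Lemma 3.4, at a vertex $\xi$ is the incidence vector of a digon or a tour. For a digon, $\zeta=0$. For the tour of $y$, the coordinate $\zeta_{e,j}$ is $1$ if $y_e=j$ and $0$ otherwise. Thus all vertices are 0-1 vectors.

Let $c\xi+c'\zeta$ be an integer objective with finite maximum $\theta$. The maximum is attained at a vertex, so $\theta$ is an integer. Every optimal dual solution puts the multipliers $c'/2$ on $2\zeta-L\xi=0$ and $\theta$ on $w\xi=1$. Its other multipliers express the half-integer vector $c+\frac12c'L-\theta w$ in terms of the constraints of $C$. Those constraints are totally unimodular and have right-hand side zero, so these multipliers may be chosen half-integer. Hence (6), multiplied by $\frac12$, is TDI.

(b) The same argument with $c'=0$ shows that the system $\xi\in C,\ w\xi=1$ is TDI. The integer map $\xi\mapsto(2\xi,L\xi)$ carries its solution set onto $2P_n$.

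(c) For $x\in\mathbb Z_4^E$ and $\omega=(v,s)$, let $k_x(\omega)$ be the number of edges $e\in\delta(v)$ with $x_e-s_e\in\{2,3\}$. Consider the objective
$$c_x(\xi,\zeta)=\sum_\omega\lfloor k_x(\omega)/2\rfloor\,\xi_\omega-\sum\bigl(\zeta_{e,j}:x_e-j\in\{2,3\}\bigr),$$
whose coefficients lie in $\{0,\pm1\}$. When $2\zeta=L\xi$, the second sum equals $\frac12\sum_\omega k_x(\omega)\xi_\omega$. Therefore
$$c_x(\xi,\zeta)=-\tfrac12\sum\bigl(\xi_\omega:k_x(\omega)\text{ is odd}\bigr).\tag{7}$$
This is nonpositive on $P_n$, zero at the digons, and equal to $-M(x,y)$ at the tour of $y$. Lemma 3.3 completes the proof. ∎

The polyhedron $P_n$ is unbounded. At the price of larger coefficients, we can obtain a polytope with property (c). We do not claim (a) or (b) for it.

**THEOREM 3.5.** *For every large even $n$ there is an integer polytope with $O(n)$ facets that has property* (c). *Consequently the maximum of $\tau(P)$ over integer polytopes with at most $m$ facets is $2^{\Theta(m)}$.*

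*Proof.* Let $\ell\xi$ be the total flow on the arcs that are not inner. All tracks have the same length, so $\ell$ takes the same value $\ell_0$ on all tours. The digons are the only simple cycles on which $\ell$ vanishes.

The rational polyhedron $\{\xi\in C:\ell\xi=1,\ w\xi\le0\}$ has finitely many vertices. Choose an integer $T>\ell_0$ such that $T$ times each of them is a vector of even integers. Put
$$Q=\{\xi\in C:\ \ell\xi\le T,\quad\ell\xi+(T-\ell_0)\,w\xi\le T\}.$$
A recession direction of $Q$ has $\ell\xi=0$ and $w\xi\le0$. It is a nonnegative combination of digons, each of weight $1$, and so is zero. Thus $Q$ is a polytope with $O(n)$ facets.

The face of $Q$ given by $\ell\xi=T$ is $\{\xi\in C:\ell\xi=T,\ w\xi\le0\}$. Its vertices are even integer vectors.

Any other nonzero vertex of $Q$ has $\ell\xi<T$. It therefore lies on an extreme ray of $C$ and satisfies the second inequality with equality. This forces $w\xi>0$. By Lemma 3.4, the vertex is a tour or $T/(T-\ell_0)$ times a digon. Conversely, every tour is a vertex of $Q$, since it is the last point of $Q$ on an extreme ray of $C$.

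Now multiply the coordinates of the inner arcs by $T-\ell_0$, and append the coordinates $\zeta=\frac12L\xi$. This injective linear map sends every vertex of $Q$ to an integer vector. Its image is thus an integer polytope with $O(n)$ facets.

Neither $L$ nor $c_x$ involves the inner arcs, so (7) holds on the image. Each $c_x$ has maximum $0$ there, attained at the origin, and has value $-M(x,y)$ at the image of the tour of $y$. Lemma 3.3 gives (c). The last assertion follows by taking $g=0$ and $n$ proportional to $m$, and using Theorem 3.1. ∎

Integer coefficients are essential to these results. If $Ap\le b$ defines an integer polyhedron and $\alpha Ap\le\alpha b$ is TDI, then
$$\alpha(Ap-bt)\le0,\qquad t=1$$
is a TDI system with integer right-hand sides. Indeed, the multiplier required on $t=1$ is the integer optimal value. For $P_n$, one new variable and half-integer coefficients thus give a TDI system of linear size.

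The hypothesis in (c) that vertices lift is also essential. Write (6) as $Ap\le b$. By (a), the system $Az-bt\le0,\ 2t=1$, with $\pi(z,t)=2z$, is an integer formulation of $P_n$ of linear size and dual gap $0$. The system (6) itself lifts vertices. So integer primal solutions and integer dual solutions can each be had at linear size, while having both requires exponential size.

We leave open whether a 0-1 *polytope* with polynomially many facets can have superpolynomial $\tau$.

## REFERENCES

1. Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, An information statistics approach to data stream and communication complexity, *J. Comput. System Sci.* 68:702–732 (2004).
2. B. Bollobás, The isoperimetric number of random regular graphs, *European J. Combin.* 9:241–244 (1988).
3. E. Boros, K. Elbassioni, V. Gurvich and H. R. Tiwary, The negative cycles polyhedron and hardness of checking some polyhedral properties, *Ann. Oper. Res.* 188:63–76 (2011).
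4. J. Edmonds and R. Giles, A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* 1:185–204 (1977).
5. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, *J. ACM* 62, Article 17 (2015).
6. F. R. Giles and W. R. Pulleyblank, Total dual integrality and integer polyhedra, *Linear Algebra Appl.* 25:191–196 (1979).
7. M. Göös, R. Jain and T. Watson, Extension complexity of independent set polytopes, *SIAM J. Comput.* 47:241–269 (2018).
8. M. Göös and T. Pitassi, Communication lower bounds via critical block sensitivity, *SIAM J. Comput.* 47:1778–1806 (2018).
9. U. Hertrampf, H. Vollmer and K. W. Wagner, On the power of number-theoretic operations with respect to counting, in *Proc. 10th Structure in Complexity Theory Conference*, 1995.
10. C. Ikenmeyer and I. Pak, What is in #P and what is not?, in *Proc. 63rd IEEE Symposium on Foundations of Computer Science*, 2022.
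11. L. Khachiyan, E. Boros, K. Borys, K. Elbassioni and V. Gurvich, Generating all vertices of a polyhedron is hard, *Discrete Comput. Geom.* 39:174–190 (2008).
12. N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578 (2026).
13. A. A. Razborov, On the distributional complexity of disjointness, *Theoret. Comput. Sci.* 106:385–390 (1992).
14. T. Rothvoss, The matching polytope has exponential extension complexity, *J. ACM* 64, Article 41 (2017).
15. T. Watson, Nonnegative rank vs. binary rank, arXiv:1603.07779 (2016).
16. M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.* 43:441–466 (1991).
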